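\documentclass[a4paper, 11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsfonts, amsmath, amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\fl}{\mathrm{Fl}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Localized Martingale Bounds\\ for Tandem Networks, with a Corrected Prefactor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Network Calculus usually bounds the backlog and delay in a tandem network with one union bound per server. Bouillard showed that a martingale inequality can replace one of them. Her theorem concerns independent stationary Markov-modulated processes, and requires that the servers upstream of the chosen one have constant rate and that no flow leaves before reaching it. In this paper, we give a short, self-contained proof under the same assumptions. All the processes of the network enter one product, and a single application of Ville's inequality yields the backlog bound and both terms of the delay bound. Our statement differs from the arXiv original by two corrections to the prefactor: a sign, and the set of states over which an eigenvector is minimized. An example shows that the original statement is false if either point is left uncorrected.
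\end{abstract}

\section{Introduction}
\label{sec:introduction}
Many networked applications tolerate a late packet, provided that it is rare enough. To dimension a network for them, one needs upper bounds on the probability that the end-to-end delay or backlog of a flow exceeds a target. Stochastic Network Calculus (SNC) derives such bounds from a description of the traffic entering the network and of the service offered by each server.

\paragraph{Existing analyses.}
The analysis by {\em moment-generating functions} (MGF) of Chang~\cite{Chang2000} and Fidler~\cite{Fid06} sums a Chernoff bound over all possible lengths of the backlogged periods. Bouillard, Nikolaus and Schmitt~\cite{BNS22} combined it with the {\em Pay-Multiplexing-Only-Once} (PMOO) principle to handle cross traffic. Each server then contributes a geometric series, which is large at a bottleneck.

The {\em martingale} analysis has no such series. It goes back to Kingman~\cite{Kin64} for a single queue. Duffield~\cite{Duf94} treated Markovian arrivals, with a prefactor that involves only the states in which the queue can grow. Ciucu, Poloczek and Schmitt~\cite{CPS13} and Poloczek and Ciucu~\cite{PC14} used products of independent martingales for flows sharing a server. Ciucu and Mehri~\cite{CM23} follow another route, based on integral equations, for tandems of $GI/G/1$ type.

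Bouillard~\cite[Theorem~6]{Bou22} joined the two analyses: under conditions on the part of the tandem upstream of a server $h$, a martingale removes the series of that server. Her proof first extends Duffield's theorem to shifted processes and a random threshold, using a first-passage decomposition and three lemmas. The processes that do not meet server $h$ form the threshold and are estimated by their MGFs. Three separate computations follow, one for the backlog and two for the delay. A later version of that work has another title~\cite{BouJ}. Our theorem numbers, comparisons and corrections refer to the arXiv text~\cite{Bou22} only.

\paragraph{Contribution of the paper.}
We give a simpler proof of this theorem, under its original assumptions $(H_1)$--$(H_7)$, recalled below, and for its whole range of exponents. We keep Bouillard's idea of letting the backlogged period of server $h$ vary while the lengths of the others are fixed. Three observations replace the rest of the argument.
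\begin{itemize}
\item There is no need to separate server $h$ from the others. The product of Duffield's martingales over {\em all} the processes is a martingale in the length of that period. The random threshold and the MGF estimates disappear.
\item The first non-trivial backlogged period starts with a slot in which external arrivals exceed service. This deterministic fact gives the prefactor, with no first-passage decomposition.
\item Backlog and delay violations are level crossings of the same quantity. One inequality, Equation~\eqref{eq:key}, covers the three computations.
\end{itemize}
The proof uses only the Perron--Frobenius theorem and Ville's inequality. The PMOO inequality that we need is proved along the way.

The statement printed in~\cite{Bou22} cannot be proved literally, because its prefactor is too small for some networks. We correct a sign, and we minimize the eigenvector over the states that can overload {\em some} server instead of server $h$ alone. Neither change affects the delay bounds evaluated numerically in~\cite{Bou22}.

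\paragraph{Organization of the paper.}
Section~\ref{sec:framework} sets up the model. Section~\ref{sec:results} states two lemmas and the main theorem. Section~\ref{sec:prefactor} compares the theorem with its original formulation and gives the counterexample. The proofs, which do not depend on that comparison, are in Section~\ref{sec:proofs}.

\section{Stochastic Network Calculus framework}
\label{sec:framework}
We use the model of~\cite{Bou22} and its numbering of the assumptions. Time and amounts of data are integers, $\N=\{0,1,\ldots\}$, and slot $u$ lies between times $u$ and $u+1$. The coefficient of $z^r$ in a series $G$ is written $[z^r]G$.

\subsection{Tandem network model}
\label{ssec:tandem}
In slot $u$, flow $i$ brings $a_i(u)\in\N$ units of data to the network and server $j$ offers $s_j(u)\in\N$ units of service. We set $A_i(u,v)=\sum_{r=u}^{v-1}a_i(r)$ and $S_j(u,v)=\sum_{r=u}^{v-1}s_j(r)$.

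\begin{assumption}[Topology]\leavevmode
\begin{itemize}
\item[$(H_1)$] Servers $1,\ldots,n$ are work-conserving: if server $j$ is not empty at time $u+1$, its output in slot $u$ is $s_j(u)$. Each flow is served in FIFO order, and the multiplexing of different flows is arbitrary.
\item[$(H_2)$] The path of flow $i\in\{1,\ldots,m\}$ is $f_i,f_i+1,\ldots,\ell_i$. The flows visiting server $j$ form the set $\fl(j)$.
\item[$(H_3)$] The flow of interest is flow 1, with $f_1=1$ and $\ell_1=n$.
\end{itemize}
\end{assumption}

For $i\in\fl(j)$, let $A_i^j(u)$ and $A_i^{j+1}(u)$ be the amounts of flow $i$ that have entered and left server $j$ by time $u$. These functions are non-decreasing and vanish at 0. They satisfy $A_i^{f_i}(u)=A_i(0,u)$ and $A_i^{j+1}\leq A_i^j$. Server $j$ is {\em empty} at time $u$ if $A_i^{j+1}(u)=A_i^j(u)$ for all $i\in\fl(j)$. The backlog and the virtual delay of flow 1 are
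$$q(t)=A_1(0,t)-A_1^{n+1}(t)\quad\text{and}\quad d(t)=\inf\{T\in\N~|~A_1^{n+1}(t+T)\geq A_1(0,t)\}.$$

\subsection{Markov-modulated processes}
\label{ssec:mmp}
Let $\cZ=\{A_1,\ldots,A_m,S_1,\ldots,S_n\}$. To treat arrivals and services alike, we use the signed increments $y_{A_i}(u)=a_i(u)$ and $y_{S_j}(u)=-s_j(u)$.

\begin{assumption}[Processes]\leavevmode
\begin{itemize}
\item[$(H_4)$] Each $Z\in\cZ$ is modulated by a stationary ergodic Markov chain $X_Z$ with finitely many states: given the chain, the increments $y_Z(u)$ are independent, with a law determined by the state $X_Z(u)$.
\item[$(H_5)$] The processes $(X_Z,y_Z)$, $Z\in\cZ$, are mutually independent.
\end{itemize}
\end{assumption}

We extend these stationary processes to negative times. Let $\pi_Z$ be the stationary law of $X_Z$ and $P^r_Z$ the transition matrix of the time-reversed chain. For $\theta\geq0$, the {\em exponential transition matrix} of $Z$ is
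$$\psi_Z(x,x')=P^r_Z(x,x')\,\E[e^{\theta y_Z(0)}~|~X_Z(0)=x'].$$
We only consider values of $\theta$ for which these matrices are finite, and often omit $\theta$ from the notation. By the Perron--Frobenius theorem, the spectral radius $\lambda_Z$ of $\psi_Z$ is positive, and there is a positive vector $\nu_Z$ with
\begin{equation}
\label{eq:pf}
\psi_Z\nu_Z=\lambda_Z\nu_Z\quad\text{and}\quad\sum_x\pi_Z(x)\nu_Z(x)=1.
\end{equation}
For a server $j$ and a joint state $x=(x_Z)_{Z\in\cZ}$, we write
$$\lambda=\lambda_{A_1},\qquad\alpha_j=\lambda_{S_j}\prod_{i\in\fl(j)}\lambda_{A_i},\qquad\nu(x)=\prod_{Z\in\cZ}\nu_Z(x_Z).$$

\paragraph{The prefactor.}
A joint state $x$ {\em overloads} server $j$ if $\sum_{i\in\fl(j)}a_i(0)>s_j(0)$ has positive probability when the chains are in state $x$ at time 0. This property only involves the coordinates of $x$ in $\cZ_j=\{S_j\}\cup\{A_i~|~i\in\fl(j)\}$. With the convention $\max\emptyset=0$, let
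\begin{equation}
\label{eq:K}
K_j=\max\{1/\nu(x)~|~x\text{ overloads server }j\}\quad\text{and}\quad K=\max_{1\leq j\leq n}K_j.
\end{equation}

\section{Tandem analysis with one product of martingales}
\label{sec:results}
Fix $t\in\N$ and an integer $T\geq1$, and consider
$$q_T=A_1(0,t)-A_1^{n+1}(t+T-1).$$
This quantity describes both performance measures: $q(t)=q_1$, and $d(t)\geq T$ if and only if $q_T\geq1$. Paragraph~\ref{ssec:path} bounds it on each trajectory, Paragraph~\ref{ssec:mart} introduces the martingale, and Paragraph~\ref{ssec:main} states the result.

\subsection{Backlogged periods}
\label{ssec:path}
To $k\in\N^n$ we associate the dates $t_{n+1}=t+T-1$ and $t_j=t_{j+1}-k_j$, for $j=n,\ldots,1$. Let $|k|=k_1+\cdots+k_n$ and $U=\{k\in\N^n~:~|k|\geq T\}$, so that $k\in U$ means $t_1<t$. For $k\in U$, each process $Z$ is observed on a {\em window} $[u_Z,v_Z)$, namely
$$[t_j,t_{j+1})\text{ for }S_j,\qquad[t_1,t)\text{ for }A_1,\qquad[t_{f_i},t_{\ell_i+1})\text{ for }A_i,\ i\geq2.$$
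We record the net input on the windows, the states at their left ends, and a deterministic weight:
\begin{equation}
\label{eq:W}
W(k)=\sum_{Z\in\cZ}\sum_{r=u_Z}^{v_Z-1}y_Z(r),\qquad x(k)=\big(X_Z(u_Z)\big)_{Z\in\cZ},\qquad w(k)=\prod_{Z\in\cZ}\lambda_Z^{v_Z-u_Z}.
\end{equation}
The three kinds of windows have lengths $k_j$, $|k|-T+1$ and $k_{f_i}+\cdots+k_{\ell_i}$, so
\begin{equation}
\label{eq:w}
w(k)=\lambda^{1-T}\prod_{j=1}^n\alpha_j^{k_j}.
\end{equation}

Let $\kappa\in\N^n$ be the random vector whose dates are chosen as follows: for $j=n,\ldots,1$, $t_j$ is the last time in $[0,t_{j+1}]$ at which server $j$ is empty.

\begin{lemma}
\label{lem:path}
Assume $(H_1)$--$(H_5)$. Almost surely, if $q_T>0$, then
$$\text{(a) }\kappa\in U,\qquad\text{(b) }q_T\leq W(\kappa),\qquad\text{(c) }x(\kappa)\text{ overloads some server.}$$
\end{lemma}

Parts (a) and (b) are the PMOO argument of~\cite{BNS22}. Part (c) takes the place of the first-passage decomposition.

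\subsection{A martingale for the arrival and service processes}
\label{ssec:mart}
Fix a server $h$, and let $e_h$ be the $h$-th unit vector of $\N^n$.

\begin{assumption}[Conditions on server $h$]\leavevmode
\begin{itemize}
\item[$(H_6)$] Every server $j<h$ has a constant rate: $s_j(u)=C_j$ for all $u$.
\item[$(H_7)$] No flow leaves the network before server $h$: $\ell_i\geq h$ for all $i$.
\end{itemize}
\end{assumption}

\begin{lemma}
\label{lem:mart}
Assume $(H_1)$--$(H_7)$, and set $M(k)=e^{\theta W(k)}\nu(x(k))/w(k)$. For each $k\in U$, the sequence $(M(k+\tau e_h))_{\tau\in\N}$ is a non-negative martingale with mean 1.
\end{lemma}

\begin{example}[Two-server tandem]
With one flow, two servers, one-state chains and $T=1$,
$$M(k_1,k_2)=\frac{e^{\theta A_1(t-k_1-k_2,\,t)}}{\lambda^{k_1+k_2}}\cdot\frac{e^{-\theta S_1(t-k_1-k_2,\,t-k_2)}}{\lambda_{S_1}^{k_1}}\cdot\frac{e^{-\theta S_2(t-k_2,\,t)}}{\lambda_{S_2}^{k_2}}.$$
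When $k_1$ increases, each window stays in place or grows to the left. When $k_2$ increases, the window of $S_1$ slides. This is harmless if server 1 has a constant rate, as its factor is then 1.
\end{example}

\subsection{Main theorem for tandem networks}
\label{ssec:main}
The delay bound is expressed with the generating functions of the tandem with and without server $h$:
$$G(z)=\prod_{j=1}^n\frac{1}{1-\alpha_jz/\lambda}\quad\text{and}\quad G^{(-h)}(z)=\prod_{j\neq h}\frac{1}{1-\alpha_jz/\lambda}.$$

\begin{theorem}[{\cite[Theorem~6]{Bou22}}, with corrected prefactor]
\label{th:main}
Assume $(H_1)$--$(H_7)$. Let $\Theta_h$ be the set of $\theta\geq0$ for which the matrices $\psi_Z$ are finite and $\alpha_h(\theta)\leq1$. Let $\Theta$ be the set of $\theta\in\Theta_h$ such that $\alpha_j(\theta)<1$ for all $j\neq h$. For all $t\in\N$, the following bounds hold.
\begin{enumerate}
\item For $b>0$ and $\theta\in\Theta$,
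$$\p(q(t)\geq b)\leq K(\theta)\,e^{-\theta b}\prod_{j\neq h}\frac{1}{1-\alpha_j(\theta)}.$$
\item For integers $T\geq1$, $\theta_1\in\Theta$ and $\theta_2\in\Theta_h$, $\p(d(t)\geq T)\leq P_1(\theta_1)+P_2(\theta_2)$, where
$$P_1=K\sum_{r\geq T}\lambda^{r-T+1}[z^r]G^{(-h)}(z)\quad\text{and}\quad P_2=K\alpha_h\,[z^{T-1}]G(z).$$
\end{enumerate}
\end{theorem}

\section{Comparison with the original statement}
\label{sec:prefactor}

\subsection{The bounds in $(\sigma(\theta),\rho(\theta))$ notation}
The parameters of~\cite{Bou22} are given by $\lambda_{A_i}=e^{\theta\rho_{A_i}}$, $\lambda_{S_j}=e^{-\theta\rho_{S_j}}$ and $e^{\theta\sigma_Z}=1/\min_x\nu_Z(x)$.

\paragraph{Range of exponents.}
Let $\theta_j^*=\sup\{\theta\geq0~|~\alpha_j(\theta)<1\}$. The original theorem takes $\theta_2$ in $[0,\theta_h^*]$, and $\theta,\theta_1$ in $[0,\theta_h^*]\cap[0,\min_{j\neq h}\theta_j^*)$. The spectral radius of a matrix whose entries are log-convex or zero is log-convex~\cite{Kin61}. Hence $\ln\alpha_j$ is convex. It also vanishes at 0 and is continuous where the matrices are finite. Thus $\alpha_j<1$ on $(0,\theta_j^*)$, and $\alpha_h\leq1$ at the points of $[0,\theta_h^*]$ where the matrices are finite. Theorem~\ref{th:main} therefore covers all the exponents at which the original bounds are finite.

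\paragraph{Formulas.}
Let $H$ be the set of cross flows that visit only server $h$. The service generating functions of~\cite{Bou22} are
$$F_{S_{e2e}}=e^{\theta\sum_{Z\neq A_1}\sigma_Z}\,G\quad\text{and}\quad F_{S_{e2e}^{(-h)}}=e^{\theta(\sum_{i\notin H\cup\{1\}}\sigma_{A_i}+\sum_{j\neq h}\sigma_{S_j})}\,G^{(-h)}.$$
The delay generating function $F_d$ of the tandem without server $h$ has coefficients
$$[z^T]F_d=e^{\theta\sigma_{A_1}}\sum_{r\geq T}\lambda^{r-T+1}[z^r]F_{S_{e2e}^{(-h)}}.$$
Set $\xi=K\prod_{Z\notin\cZ_h}e^{-\theta\sigma_Z}$ and $\Sigma=\sum_{i\in\fl(h)\setminus H}\sigma_{A_i}$. By substitution, the bounds of Theorem~\ref{th:main} read
\begin{gather}
\p(q(t)\geq b)\leq\xi\,e^{\theta\sigma_{A_1}}e^{-\theta\Sigma}\,F_{S_{e2e}^{(-h)}}(e^{\theta\rho_{A_1}})\,e^{-\theta b},\label{eq:orig-q}\\
P_1=\xi\,e^{-\theta\Sigma}\,[z^T]F_d,\qquad P_2=\frac{\xi\,e^{-\theta(\rho_{S_h}-\sum_{i\in\fl(h)}\rho_{A_i})}}{e^{\theta(\sigma_{S_h}+\sum_{i\in\fl(h)\setminus\{1\}}\sigma_{A_i})}}\,[z^T]\,zF_{S_{e2e}}.\label{eq:orig-d}
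\end{gather}
These are the formulas of~\cite[Theorem~6]{Bou22}, up to the following two points.

\paragraph{The sign.}
The printed backlog bound has $e^{-\theta\sigma_{A_1}}$ where~\eqref{eq:orig-q} has $e^{\theta\sigma_{A_1}}$. This is a slip in the final rewriting: Step~2 of the backlog proof in~\cite{Bou22} agrees with~\eqref{eq:orig-q}.

\paragraph{The constant.}
In~\cite[Theorem~5]{Bou22}, $\xi$ is only asserted to exist, as a constant attached to the processes of $\cZ_h$. Theorem~\ref{th:main} gives the bounds in this form, since our $\xi$ is at most $\prod_{Z\in\cZ_h}e^{\theta\sigma_Z}$. With that larger value they also hold for $b=0$ and $T=0$, where they are at least 1.

The text after that theorem gives $\xi$ an explicit value, which amounts to using $K_h$ in place of $K$. Its justification is that a threshold is first reached through a positive increment. This overlooks the case where the shifted process starts above the threshold.

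Theorem~\ref{th:main} does give the explicit value whenever $K_h=\max_jK_j$. This holds for a single server, and whenever all states overload server $h$. It also holds in all the experiments of~\cite[Section~5]{Bou22}. There, the servers have one state, and the flows are identically distributed On-Off sources with Poisson arrivals in state On. A state overloads server $j$ exactly when a flow of $\fl(j)$ is On, so $1/K_j=\nu_{A_1}(\mathrm{On})(\min_x\nu_{A_1}(x))^{m-1}$ for every $j$.

\subsection{Both points need a correction}
\label{ssec:counter}
Take $n=2$, $m=1$, $h=1$ and $\varepsilon=1/200$. The chain of the flow moves from state 0 to state 1 with probability $\varepsilon^2$, and back with probability $\varepsilon$. It is reversible, with stationary law $(1,\varepsilon)/(1+\varepsilon)$. In state 0, one unit arrives. In state 1, three units arrive with probability $1/6$, and one unit otherwise. Server 1 has constant rate 2. Server 2 offers, independently in each slot, no service with probability $1/7$ and three units otherwise. The servers never output more than they offer.

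Data arrive in every slot, so the network is not empty after a slot in which server 2 offers nothing. For all $t\geq1$, we thus have
\begin{equation}
\label{eq:lower}
\p(q(t)\geq1)=\p(d(t)\geq1)\geq1/7.
\end{equation}
For $\theta=\theta_1=\theta_2=\ln2$,
$$\lambda_{S_1}=\lambda_{S_2}=\frac14\quad\text{and}\quad\psi_{A_1}=\begin{pmatrix}2(1-\varepsilon^2)&3\varepsilon^2\\2\varepsilon&3(1-\varepsilon)\end{pmatrix}.$$
The diagonal and the row sums give $5/2\leq\lambda\leq3$. Hence $\alpha_1=\alpha_2\leq3/4$, and $\theta<\min(\theta_1^*,\theta_2^*)$ by continuity. Write $\nu_{A_1}=(\nu_0,\nu_1)$. Equation~\eqref{eq:pf} gives $\nu_0\leq6\varepsilon^2\nu_1$ and $\nu_0+\varepsilon\nu_1=1+\varepsilon$, so $1/\nu_1\leq2\varepsilon$ and $\nu_0\leq7\varepsilon$. Only state 1 overloads server 1, and both states overload server 2. Therefore $K_1=1/\nu_1$ and $K=1/\nu_0=e^{\theta\sigma_{A_1}}$. Now take $b=T=1$.
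\begin{itemize}
\item With the constant $K_1$, the backlog bound (with either sign) and the delay bound are at most $4K_1\leq0.04$.
\item With the constant $K$ and the printed sign, the backlog bound is at most $2Ke^{-2\theta\sigma_{A_1}}=2\nu_0\leq0.07$.
\end{itemize}
Both cases contradict~\eqref{eq:lower}.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:path}}
Let $t_1\leq\cdots\leq t_{n+1}$ be the dates of $\kappa$. Server $j$ is empty at time $t_j$, and at no time of $(t_j,t_{j+1}]$.

\medskip\noindent(a) For each $j$, $A_1^j(t_j)=A_1^{j+1}(t_j)\leq A_1^{j+1}(t_{j+1})$. Chaining these inequalities and using $q_T>0$ gives $A_1(0,t_1)\leq A_1^{n+1}(t_{n+1})<A_1(0,t)$. Hence $t_1<t$.

\medskip\noindent(b) By work conservation, $S_j(t_j,t_{j+1})=\sum_{i\in\fl(j)}\big(A_i^{j+1}(t_{j+1})-A_i^j(t_j)\big)$. When we sum over $j$, the terms of each flow telescope:
$$\sum_{j=1}^nS_j(t_j,t_{j+1})=\sum_{i=1}^m\big(A_i^{\ell_i+1}(t_{\ell_i+1})-A_i(0,t_{f_i})\big)\leq A_1(t_1,t)-q_T+\sum_{i=2}^mA_i(t_{f_i},t_{\ell_i+1}).$$
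This is $q_T\leq W(\kappa)$.

\medskip\noindent(c) Let $j$ be the smallest index with $t_j<t_{j+1}$, which exists by (a). Servers $1,\ldots,j$ are all empty at time $t_1=\cdots=t_j$. In slot $t_1$, server $j$ can therefore receive only data that enter the network in that slot. It outputs $s_j(t_1)$ units and is not empty afterwards, so
$$\sum_{i\in\fl(j)}a_i(t_1)>s_j(t_1).$$
As there are countably many slots, almost surely every slot with this property has a joint state that overloads server $j$. The windows of the processes of $\cZ_j$ all start at $t_1$, so $x(\kappa)$ overloads server $j$ too.\qed

\subsection{Proof of Lemma~\ref{lem:mart}}
By~\eqref{eq:W}, $M(k)=\prod_{Z\in\cZ}M_Z(u_Z,v_Z)$, where
$$M_Z(u,v)=\nu_Z(X_Z(u))\prod_{r=u}^{v-1}\frac{e^{\theta y_Z(r)}}{\lambda_Z}$$
is Duffield's martingale. Indeed, let $\cG_Z(u)$ be generated by $(X_Z(r),y_Z(r))_{r\geq u}$. The Markov property of the reversed chain and~\eqref{eq:pf} give
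$$\E\big[e^{\theta y_Z(u-1)}\nu_Z(X_Z(u-1))~\big|~\cG_Z(u)\big]=(\psi_Z\nu_Z)(X_Z(u))=\lambda_Z\nu_Z(X_Z(u)).$$
So, for fixed $v$, $M_Z(u,v)$ is a martingale as $u$ decreases, with mean $\E[\nu_Z(X_Z(v))]=1$.

Adding $e_h$ to $k$ decreases $t_1,\ldots,t_h$ by 1 and leaves the other dates unchanged. By $(H_7)$, the only windows whose right end moves are those of the servers $j<h$. By $(H_6)$, these servers have $\lambda_{S_j}=e^{-\theta C_j}$ and $\nu_{S_j}\equiv1$, so their factors equal 1. Every other window stays in place or grows by one slot to the left. Each factor of $M(k+\tau e_h)$ is thus a martingale in $\tau$ with mean 1, for the filtration $\cG_Z(u_Z)$. These filtrations are independent by $(H_5)$, so the product is a martingale with mean 1 for the filtration they generate.\qed

\subsection{Proof of Theorem~\ref{th:main}}
We use Ville's inequality~\cite{Vil39}: a non-negative martingale $(N_\tau)_{\tau\in\N}$ with mean 1 satisfies $\p(\exists\tau,~N_\tau\geq c)\leq1/c$ for all $c>0$. If no state overloads any server, then $q_T\leq0$ almost surely by Lemma~\ref{lem:path}, and there is nothing to prove. We may thus assume $K>0$.

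\paragraph{One inequality.}
Let $k\in U$, $b>0$ and $\theta\in\Theta_h$. Suppose that $q_T\geq b$ and that $\kappa$ lies on the half-line $k+\N e_h$. By Lemma~\ref{lem:path}, almost surely $W(\kappa)\geq b$ and $\nu(x(\kappa))\geq1/K$. Since $\alpha_h\leq1$, we also have $w(\kappa)\leq w(k)$. Hence $M(\kappa)\geq e^{\theta b}/(Kw(k))$, and Ville's inequality for the martingale of Lemma~\ref{lem:mart} gives
\begin{equation}
\label{eq:key}
\p(q_T\geq b,~\kappa\in k+\N e_h)\leq Ke^{-\theta b}\,w(k).
\end{equation}
From a point of $U$, we can decrease $k_h$ until $k_h=0$ or $|k|=T$. So $U$ is partitioned by the half-lines that start in
$$B_1=\{k\in\N^n~:~k_h=0,~|k|\geq T\}\quad\text{or}\quad B_2=\{k\in\N^n~:~k_h\geq1,~|k|=T\}.$$
As $\kappa\in U$ when $q_T>0$, it remains to sum~\eqref{eq:key} over $B_1\cup B_2$, using~\eqref{eq:w}.

\paragraph{Backlog.}
For $T=1$, we have $B_2=\{e_h\}$ and
$$\sum_{k\in B_1\cup B_2}w(k)=\prod_{j\neq h}\frac{1}{1-\alpha_j}-1+\alpha_h\leq\prod_{j\neq h}\frac{1}{1-\alpha_j}.$$

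\paragraph{Delay.}
Take $b=1$ and bound $e^{-\theta}$ by 1. The left-hand side of~\eqref{eq:key} does not depend on $\theta$, so we may use $\theta_1$ on $B_1$ and $\theta_2$ on $B_2$. Since $w(k)=\lambda^{|k|-T+1}\prod_j(\alpha_j/\lambda)^{k_j}$,
$$\sum_{k\in B_1}w(k)=\sum_{r\geq T}\lambda^{r-T+1}[z^r]G^{(-h)}(z)\quad\text{and}\quad\sum_{k\in B_2}w(k)=\alpha_h[z^{T-1}]G(z).$$
These two sums give $P_1(\theta_1)$ and $P_2(\theta_2)$.\qed

\begin{remark}
Suppose that $\theta_1=\theta_2$ and that $\alpha_j<1$ for all $j$. Summing $w$ along each half-line shows that $P_1+P_2=(1-\alpha_h)K\sum_{k\in U}w(k)$. The PMOO delay bound of~\cite{BNS22} is $e^{\theta\sum_Z\sigma_Z}\sum_{k\in U}w(k)$. Thus, for the delay as for the backlog, the martingale multiplies the PMOO bound by $1-\alpha_h$ and replaces $e^{\theta\sum_Z\sigma_Z}$ by $K$, which is no larger.
\end{remark}

\section{Conclusion}
Under $(H_1)$--$(H_7)$, and with a corrected prefactor, the localized martingale bounds follow from Ville's inequality for one product over all the processes of the tandem. The conditions on server $h$ are used once, to ensure that no window of a random process slides. The two terms of the delay bound correspond to the two faces through which a line of direction $e_h$ can enter $U$.

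The argument still sums over the backlogged periods of the other $n-1$ servers. Removing more of these sums for networks with cross traffic would matter most when there are several bottlenecks, and is not addressed here.

\end{document}
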